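# On the First-Order Complexity of Reaching the Central Path on the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many gradient evaluations a deterministic method needs to come within proximity $\alpha\le 1/2$ of the central path of a $\gamma$-smooth convex function on the simplex in $R^n$. If $\mu$ is the barrier parameter and $\kappa=\gamma/\mu$ exceeds an absolute constant, the answer is $\Theta(\min\{n,\kappa^{1/4}\}\ln(\kappa/\alpha))$. The accelerated gradient method has $\kappa^{1/2}$ in place of $\kappa^{1/4}$. For convex quadratic objectives and $\ln(\kappa/\alpha)\le\sqrt\kappa$, the worst case over all dimensions drops to $\Theta(\kappa^{1/4}\sqrt{\ln(\kappa/\alpha)})$. The lower bound here holds even for the formulation of linear programming in which the Gram matrix has been factorized once. Only oracle calls are counted, not the computation between them.

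## 1 Centered Points on the Simplex

We study the problem

$$\begin{array}{ll}\text{Minimize} & f(x)\\ \text{Subject to} & x\in\Delta=\{x\in R^n:\ e^Tx=1,\ x\ge0\},\end{array}\tag{1}$$

where $n\ge2$, $e$ is the all-ones vector, and $f$ is convex, differentiable and $\gamma$-smooth on $R^n$:

$$f(x+d)-f(x)\le\nabla f(x)^Td+\frac\gamma2\|d\|^2 .$$

A *call* at $x$ returns $f(x)$ and $\nabla f(x)$. Write $X=\mathrm{diag}(x)$. For $\mu>0$ and $0<\alpha\le1/2$, a point $x>0$ of $\Delta$ is *centered* if

$$\|Xs-\mu e\|\le\alpha\mu,\qquad s=\nabla f(x)-\lambda e,\qquad\text{for some }\lambda .\tag{2}$$

Then $s>0$ is a dual slack vector, and the average duality gap $x^Ts/n$ is at most $(1+\alpha)\mu$.

Ye's first-order primal-dual potential reduction algorithm [15] makes its dual updates at points that satisfy (2) with $\mu=x^Ts/n$. It reduces the average gap from $\mu^0$ to $\epsilon$ in $O(\gamma\sqrt n\ln(\mu^0/\epsilon)/\epsilon)$ iterations. For linear programming, [15] takes

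$$f(x)=\tfrac12\|P_Ax\|^2,\qquad P_A=A^T(AA^T)^{-1}A,\tag{3}$$

which needs one factorization and has $\gamma=1$.

We ask how many calls a centered point costs. Put

$$\kappa=\gamma/\mu,\qquad\Lambda=\ln(\kappa/\alpha),$$

and assume $\kappa\ge1$ throughout. We prove the following, where the lower bounds are for deterministic methods and for $\kappa$ above an absolute constant.

* For general $f$, the cost is $\Theta(\min\{n,\kappa^{1/4}\}\Lambda)$ in every dimension (Theorems 4 and 6).
* For quadratic $f$ and $\Lambda\le\sqrt\kappa$, the cost is $O(\kappa^{1/4}\sqrt\Lambda)$ in every dimension. This order is necessary for feasible linear programs in the form (3), with $n$ of order $\kappa^{1/4}\sqrt\Lambda$ (Theorems 9 and 10).
* On the box, for which [15] has the same bound as on the simplex, minimizing the barrier objective to the corresponding accuracy takes $\Omega(\min\{n,\kappa^{1/2}\}\Lambda)$ calls (Corollary 7).

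In particular, for $\epsilon\le\gamma/2$, a centered pair with average gap at most $\epsilon$ can be found with $O((\gamma/\epsilon)^{1/4}\ln(\gamma/\epsilon))$ calls. The lower bounds concern centering, not the average gap alone. Between calls our methods solve explicit convex programs exactly, and the method of Section 2 also computes centroids. We make no claim about their arithmetic cost, and the constants are not optimized.

The best earlier bound that we know is $O(\min\{n,\sqrt\kappa\}\Lambda)$. It follows from the center of gravity method [11] and the accelerated composite gradient method [12]. For the error in $f$ over the $\ell_1$ ball, the exponent of the rate was recently raised from two to three by Ouyang [13] for quadratics and by Loginov et al. [8] in general; see [3] for the nonsmooth case. A centered point minimizes the barrier objective to within $\alpha^2\mu$, so a cubic rate, if carried over to that objective, would give $\kappa^{1/3}$. Vladu [14] studies path following when the barrier itself is given by a gradient oracle, with bounds that depend on the dimension.

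The fourth root has a simple local explanation. At most $k$ coordinates of $x$ exceed $1/k$, and on the other coordinates the barrier reduces the condition number to about $\kappa/k^2$. For one Newton system, the outlier analysis of conjugate gradients [1] then suggests $k+\sqrt\kappa/k$ steps. Our task is to obtain this order globally and for non-quadratic $f$.

Dividing $f$ by $\mu$, we assume from now on that $\mu=1$ and $\gamma=\kappa$. Let

$$B(x)=-\sum_j\ln x_j,\qquad F=f+B,$$

and let $x^*$ minimize $F$ on $\Delta$, with value $F^*$. The Bregman distance of $B$ is

$$D(z,x)=\sum_j\omega(z_j/x_j),\qquad\omega(t)=t-1-\ln t .$$

From $\omega(t)=\int_1^t\frac{u-1}{u}\,du$ we get $\omega(t)\le(t-1)^2$ for $t\ge1/2$, and

$$\omega(z_j/x_j)\ge\frac{(z_j-x_j)^2}{2x_j\max\{x_j,z_j\}}.\tag{4}$$

If $h$ is convex and $\bar z$ minimizes $h+B$ on $\Delta$, the optimality condition gives

$$(h+B)(z)-(h+B)(\bar z)\ge D(z,\bar z)\qquad\text{for }z\in\Delta .\tag{5}$$

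**Lemma 1.** *A centered point satisfies $F(x)-F^*\le\alpha^2$. Conversely, a point of $\Delta$ with $F(x)-F^*\le\alpha^2/(2\kappa+4)$ is centered.*

*Proof.* Let $x$ be centered and $z\in\Delta$. By convexity, and then by minimizing over each $z_j>0$,

$$F(z)-F(x)\ge s^T(z-x)-\sum_j\ln(z_j/x_j)\ge-\sum_j\omega(x_js_j)\ge-\alpha^2 .$$

For the converse we use the scaled gradient step of [15]. Choose $\lambda$ to minimize the norm of $p=Xs-e$, so that $x^Tp=0$, and suppose $\|p\|>\alpha$. Let $d=-\beta Xp/\|p\|$ with $\beta=\alpha/(\kappa+2)$. Then $x+d\in\Delta$ and

$$F(x+d)-F(x)\le-\beta\|p\|+\frac\kappa2\beta^2+\beta^2<-\frac{\alpha^2}{2\kappa+4},$$

contrary to the assumption. $\square$

## 2 A Primal-Dual Level Method and Complexity Analysis

The outer scheme is the accelerated level method of Lan [7]. We replace its prox-center by the centroid of a Gaussian neighborhood of the level set. Centroids of enlarged sets were used for cutting planes in [4], and cutting planes were combined with acceleration in [2].

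### 2.1 Phases and Level Sets

The method keeps a point $x>0$ in $\Delta$ and a known convex model $h\le f$, which never decreases. In this section $h$ is the maximum of the tangent planes found so far. The *gap* is $F(x)-\min_\Delta(h+B)$.

A *phase* starts with gap at most $E$ and must end with gap at most $3E/4$. Let $\delta$ and $\bar z$ be the minimal value and the minimizer of $h+B$ at the start of the phase, and set

$$\ell=\delta+E/2,\qquad K=\{z\in\Delta:\ h(z)+B(z)\le\ell\}.$$

Initially $F(x)-\ell\le E/2$. The set $K$ is compact and convex, and it shrinks as $h$ grows. If $K$ becomes empty, the phase ends and returns its initial $x$, whose gap is now at most $E/2$. Otherwise it is enough to find $x$ with $F(x)-\ell\le E/4$.

By (5), every $z\in K$ has $D(z,\bar z)\le E/2$. Since $\sum_j\max\{z_j,\bar z_j\}\le2$, the Cauchy–Schwarz inequality and (4) give

$$\sum_j\frac{|z_j-\bar z_j|}{\sqrt{\bar z_j}}\le2\sqrt{D(z,\bar z)}\le\sqrt{2E}\qquad\text{for }z\in K.\tag{6}$$

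Thus $K$ lies in a cross-polytope whose squared semi-axes add up to $2E$, whatever the dimension.

### 2.2 A Potential Function for the Level Set

For $r>0$ and a nonempty compact convex set $K$, define

$$W(K)=(2\pi r^2)^{-n/2}\int_{R^n}\exp\Big(-\frac{\mathrm{dist}(y,K)^2}{2r^2}\Big)dy .$$

Up to scaling this is the Wills functional, in Hadwiger's integral form [6]. It is monotone in $K$ and equals $1$ on a single point. The integrand is log-concave, and we denote its centroid by $c(K)$. We use Grünbaum's inequality for log-concave densities: a half-space containing the centroid carries at least the fraction $\exp(-1)$ of the mass [9, Lemma 5.12].

**Lemma 2.**

*(a) $c(K)\in K$.*

*(b) If $K'\subseteq K$ is nonempty, compact and convex, and $\mathrm{dist}(c(K),K')\ge2r$, then $W(K')\le\frac34W(K)$.*

*(c) If $K$ satisfies (6), then $\ln W(K)\le M+2E/(Mr)^2$ for every $M>0$.*

*Proof.* (a) Let $\Pi$ be the projection onto $K$. The gradient of the integrand is $-(y-\Pi y)/r^2$ times the integrand, and it integrates to zero. Hence $c(K)$ is an average of the points $\Pi y$.

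(b) Take a unit vector $q$ with $q^Tz\le q^Tc(K)-2r$ on $K'$, and let $H=\{y:\ q^Ty\ge q^Tc(K)\}$. For $y\in H$ and $z\in K'$,

$$\|y-2rq-z\|^2\le\|y-z\|^2-4r^2 .$$

So $H$ carries at most the fraction $\exp(-2)$ of $W(K')$, while it carries at least the fraction $\exp(-1)$ of $W(K)$. Comparing the two integrals outside $H$,

$$W(K')\le\frac{1-\exp(-1)}{1-\exp(-2)}\,W(K)\le\frac34W(K).$$

(c) Put $b_j=\sqrt{2E\bar z_j}/M$, so that $\sum_j|z_j-\bar z_j|/b_j\le M$ on $K$. Then

$$\frac{\mathrm{dist}(y,K)^2}{2r^2}\ge-M+\sum_j\chi_j(y_j-\bar z_j),\qquad\chi_j(t)=\min_v\Big\{\frac{(t-v)^2}{2r^2}+\frac{|v|}{b_j}\Big\}.$$

Here $\chi_j(t)=t^2/(2r^2)$ for $|t|\le r^2/b_j$, and $\chi_j(t)=|t|/b_j-r^2/(2b_j^2)$ otherwise. Using $\exp(-t^2/2)\le1/t$ for $t>0$,

$$\int\exp(-\chi_j)\le\sqrt{2\pi}\,r+2b_j\exp\Big(-\frac{r^2}{2b_j^2}\Big)\le\sqrt{2\pi}\,r\Big(1+\frac{b_j^2}{r^2}\Big).$$

Therefore $\ln W(K)\le M+\sum_jb_j^2/r^2$, and $\sum_jb_j^2=2E/M^2$. $\square$

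### 2.3 The Primal and Dual Steps

Set

$$m=\lceil\kappa^{1/4}\rceil,\qquad\tau=1/m,\qquad r^2=E/(16m^3).$$

An iteration takes $u=c(K)$, makes a call at $y=(1-\tau)x+\tau u$, and updates $h$ and $K$. If $K$ is not empty, let $z$ be its point nearest to $u$, and proceed as follows:

$$\begin{array}{ll}\text{if }\|z-u\|\le2r: & x\leftarrow(1-\tau)x+\tau z\quad\text{(primal step)};\\ \text{otherwise}: & x\text{ is unchanged}\quad\text{(dual step)}.\end{array}$$

The phase stops when $K$ is empty or after $2m$ primal steps.

**Lemma 3.** *The phase reduces the gap to at most $3E/4$ and makes at most $24m$ calls.*

*Proof.* Consider a primal step to $x^+$, and let $h_y\le h$ be the tangent plane at $y$. Since $x^+-y=\tau(z-u)$ and $h_y+B$ is convex,

$$F(x^+)\le(h_y+B)(x^+)+\frac\kappa2\tau^2\|z-u\|^2\le(1-\tau)F(x)+\tau\ell+2\kappa\tau^2r^2 .$$

After $2m$ primal steps,

$$F(x)-\ell\le\exp(-2)\frac E2+2\kappa\tau r^2\le\exp(-2)\frac E2+\frac E8\le\frac E4 .$$

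Lemma 2(c) with $M=4m$ shows that $\ln W(K)\le6m$ at the start. This potential is nonnegative and never increases, and each dual step lowers it by at least $\ln(4/3)$. So there are at most $21m$ dual steps. One further call may empty $K$. $\square$

### 2.4 Initial Point and Number of Calls

The first call is at $e/n$. Let $h$ be the tangent plane there, and let $x$ minimize $h+B$ on $\Delta$, with value $\delta$. Since $f-h\le\kappa/2$ on $\Delta$, we may start with $E=\kappa$. By Lemma 1, $x$ is centered after $O(\Lambda)$ phases, which take $O(\kappa^{1/4}\Lambda)$ calls.

If $n<\kappa^{1/4}$, we use the center of gravity method instead. For a convex function that varies by at most $V$ on a convex body of dimension $n-1$, it attains error $V(1-\exp(-1))^{N/(n-1)}$ with $N$ calls [11]. The body $\{z\in\Delta:\ h(z)+B(z)\le\delta+\kappa\}$ contains $x^*$, and $F$ varies on it by at most $2\kappa$. So $O(n\Lambda)$ calls suffice. We have proved:

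**Theorem 4.** *For every $\gamma$-smooth convex $f$, $\kappa=\gamma/\mu\ge1$ and $0<\alpha\le1/2$, a centered point can be found deterministically with*

$$O\big(\min\{n,\kappa^{1/4}\}\ln(\kappa/\alpha)\big)$$

*calls, all made in the simplex.*

## 3 A Matching Lower Bound for Convex Objectives

We combine the nested boxes of Nemirovski and Yudin [11] with local smoothing as in [5]; see [16] for recent work on dimension-dependent bounds for strongly convex problems. Here the function must be tilted at every stage to cancel the gradient of the barrier, and the size of the tilt decides how many coordinates can be used. Calls may be made anywhere in $R^n$.

### 3.1 The Resisting Oracle

Let $k=\lfloor\min\{n/2,\ \kappa^{1/4}/22\}\rfloor$, and assume $k\ge1$. For a vector $u$, write $|u|=\max_{j\le2k}|u_j|$. The unit vectors are denoted by $e_j$. There are $S$ stages $t=0,\dots,S-1$, each of $k$ calls, with parameters

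$$\theta=\frac1{128},\qquad w_t=\frac{\theta^t}{16k},\qquad G_t=\frac{\kappa w_t}{12k}.$$

Fix $x^0>0$ in $\Delta$ with $x^0_j\ge1/(4k)$ for $j\le2k$. Stage $t$ selects signs $\sigma_1,\dots,\sigma_k$, and we define

$$x^{t+1}=x^t-w_t\sum_{j\le k}\sigma_j(e_j-e_{k+j}),\qquad v^t=-\nabla B(x^t),\qquad c^t=x^t-v^t/\kappa .$$

Every $x^t$ lies in $\Delta$ and has $x_j^t\ge1/(8k)$ for $j\le2k$. So $v^{t+1}-v^t$ is supported on the first $2k$ coordinates, and the choice of $k$ gives

$$\|v^{t+1}-v^t\|_1\le128k^3w_t\le\theta G_t .\tag{7}$$

In particular,

$$|(c^{t+1}-c^t)-(x^{t+1}-x^t)|\le\theta w_t.\tag{8}$$

Define affine functions $b_t$, of slope $v^t$, by

$$b_0(u)=(v^0)^Tu,\qquad b_{t+1}(u)=b_t(u)+\frac{G_tw_t}8+(v^{t+1}-v^t)^T(u-c^{t+1}).$$

The oracle keeps a convex function $g$, the maximum of a growing list of *pieces*. At the start of stage $t$ it adds the pieces

$$b_t(u)\qquad\text{and}\qquad b_t(u)+3G_t(|u-c^t|-w_t).$$

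We call the second one the *wall*.

On receiving the $i$th call $x$ of the stage, the oracle picks an index $j\le k$ that maximizes $|x_j-x^t_j|$ among those not yet used in this stage. It sets $\sigma_j$ to the sign of $x_j-x_j^t$, taking $+1$ for zero, and adds the *sign piece*

$$b_t(u)+G_t\Big(\sigma_j(u_j-c^t_j)+w_t-\frac{iw_t}{2k}\Big).$$

It then answers with the value and gradient at $x$ of the Moreau envelope

$$\min_u\Big\{g(u)+\frac\kappa2\|x-u\|^2\Big\}.\tag{9}$$

The minimizer $u$ is the *proximal point* of the call. The gradient is $\kappa(x-u)$, and it belongs to $\partial g(u)$.

After the last stage the oracle adds the single piece $b_S$. Let $f$ be the envelope (9) of the final $g$. It is convex and $\kappa$-smooth.

**Lemma 5.**

*(a) On $Q_t=\{u:\ |u-c^t|\le2w_t\}$, $0\le t\le S$, all pieces of stages before $t$ are strictly below $b_t$.*

*(b) Let $u$ be the proximal point of a call, and let $g$ be the function used to answer it. Then no piece added later exceeds $g(u)$ at $u$, and $g(u)\ge b_S(u)+3G_Sw_S$.*

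*Proof.* Write $w=w_t$, $G=G_t$ and $\rho=u-c^t$.

(a) We use induction on $t$, the case $t=0$ being empty. If $u\in Q_{t+1}$, then $|\rho-(x^{t+1}-x^t)|\le3\theta w$ by (8). Hence $u\in Q_t$, and every piece of stage $t$ or earlier is at most $b_t(u)+9\theta Gw$. By (7),

$$b_{t+1}(u)\ge b_t(u)+(\tfrac18-2\theta^2)Gw>b_t(u)+9\theta Gw .$$

(b) Define

$$U_t(u)=b_t(u)+3G(|\rho|+w),\qquad Z_t(u)=b_t(u)+G\max\{w/4,\ 3(|\rho|-w)\}.$$

All pieces of stage $t$ are at most $U_t$, and so is $Z_t$. By (7) and (8), for every $u$,

$$U_{t+1}(u)-b_t(u)\le\frac{Gw}8+4\theta G(|\rho|+2w).$$

The right side is at most $Gw/4$ if $|\rho|\le2w$. Otherwise it is at most $G|\rho|\le3G(|\rho|-w)$. Thus

$$U_{t+1}\le Z_t\le U_t .$$

Since $U_S\ge b_S+3G_Sw_S$, it remains to show two facts for a call of stage $t$: that $g(u)\ge Z_t(u)$, and that no later sign piece of this stage exceeds $g(u)$ at $u$.

If $|\rho|\ge2w$, the wall equals $Z_t(u)$ and is at least $b_t(u)+G(|\rho|+w)$. Both facts follow.

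If $|\rho|<2w$, then by (a) only pieces of stage $t$ are active at $u$. Hence $|\kappa(x-u)-v^t|\le3G$, that is,

$$|\rho-(x-x^t)|\le\varepsilon:=w/(4k).$$

Let this be the $i$th call, let $j$ be the index chosen for it, and put $a=|x_j-x_j^t|$. At $u$, its sign piece is at least

$$b_t(u)+G\big(a+w-(2i+1)\varepsilon\big).$$

By the choice of $j$, every later sign piece of the stage is at most this number. The number is at least $b_t(u)+Gw/4$ because $i\le k$. Together with the wall, this gives $g(u)\ge Z_t(u)$. $\square$

### 3.2 Number of Calls

By Lemma 5(b), adding the later pieces changes neither the minimizer nor the value of (9) for any call. So all answers are those of the final $f$.

The envelope of $b_S$ is the affine function $\bar b=b_S-\|v^S\|^2/(2\kappa)$, and $x^S$ minimizes $\bar b+B$. By Lemma 5(a) the final $g$ has $g(c^S)=b_S(c^S)$. Taking $u=c^S$ in (9) gives $f(x^S)\le\bar b(x^S)$. By Lemma 5(b), each of the $Sk$ calls $x$ has $f(x)\ge\bar b(x)+3G_Sw_S$. Therefore every call made in $\Delta$ satisfies

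$$F(x)-F^*\ge3G_Sw_S=\frac{\kappa\theta^{2S}}{1024k^3}>\kappa^{1/4}\theta^{2S}.\tag{10}$$

Choose $S=\lfloor\ln(\kappa^{1/4}/\alpha^2)/(2\ln128)\rfloor$. By Lemma 1, none of the calls is centered. Treating the output of a method as one more call, we obtain:

**Theorem 6.** *There are absolute constants $c,\kappa_0>0$ such that, for all $n\ge2$, $\kappa\ge\kappa_0$ and $0<\alpha\le1/2$, a deterministic method that finds a centered point for every $\gamma$-smooth convex $f$ makes at least*

$$c\min\{n,\kappa^{1/4}\}\ln(\kappa/\alpha)$$

*calls on some such $f$.*

### 3.3 The Box Constraint

On the box $0\le x\le e$, take $B(x)=-\sum_j\ln(x_j(1-x_j))$. Run the same construction with

$$x^0=e/2,\qquad w_t=\theta^t/8,\qquad k=\lfloor\min\{n/2,\ \sqrt\kappa/256\}\rfloor .$$

All coordinates of $x^t$ stay in $[1/4,3/4]$, where the second derivative of each barrier term is below $18$. So (7) becomes $\|v^{t+1}-v^t\|_1\le36kw_t\le\theta G_t$, and (8) and Lemma 5 are unchanged. In (10) we now have $3G_Sw_S\ge\sqrt\kappa\,\theta^{2S}$, so the same $S$ works.

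**Corollary 7.** *On the box, for $n\ge2$, $\kappa$ above an absolute constant and $0<\alpha\le1/2$, a deterministic method needs $\Omega(\min\{n,\sqrt\kappa\}\ln(\kappa/\alpha))$ calls in the worst case to find $x$ with $F(x)-F^*\le\alpha^2$.*

## 4 Complexity for Quadratic Objectives and Linear Programming

The method of Section 2 pays for the large coordinates again in every phase. When $f$ is quadratic, a call at the vertex $e_j$ removes coordinate $j$ from the error term for good. Learning the Hessian on troublesome coordinates is the idea of Ouyang [13]. We need to bound the number of such coordinates over all phases together.

### 4.1 Phases with Vertex Steps

Let $f$ be a convex quadratic, and let $V$ be the affine hull of the calls made so far, the first of which is $e/n$. The answers determine $f$ and $\nabla f$ on $V$. So we may use the model

$$h(z)=\sup_{y\in V}\{f(y)+\nabla f(y)^T(z-y)\},\qquad0\le f(z)-h(z)\le\frac\kappa2\mathrm{dist}(z,V)^2 .$$

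Let $J$ be the set of indices $j$ for which no call has been made at $e_j$. Write $d_J$ for the vector $d$ with its other coordinates set to zero. For $u\in V$ and $z\in\Delta$,

$$\mathrm{dist}(z,V)\le\|(z-u)_J\|.\tag{11}$$

Indeed, with $d=z-u$, the point $y=u+\sum_{j\notin J}d_j(e_j-e/n)$ lies in $V$. Moreover $z-y=d_J-(e^Td_J)e/n$ is an orthogonal projection of $d_J$.

We keep the phases and notation of Section 2.1. A phase has a threshold $\xi>0$ and uses the Huber function

$$\varphi(t)=t^2/2\ \text{ for }|t|\le\xi,\qquad\varphi(t)=\xi|t|-\xi^2/2\ \text{ otherwise}.$$

It begins with calls at $x$, at $\bar z$, and possibly at some vertices. Let $J_0$ be the set $J$ after these calls. Suppose we know $\Phi>0$ such that

$$\sum_{j\in J_0}\varphi(z_j-\bar z_j)\le\Phi\qquad\text{for all }z\in K .\tag{12}$$

Set $m=\lceil4\sqrt{\kappa\Phi/E}\,\rceil$, $\tau=1/m$ and $u=\bar z$. In each iteration, let $z$ minimize over $K$ the function

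$$\psi(z)=\sum_{j\in J}\varphi(z_j-\bar z_j)+2\sum_{j\in J_0\setminus J}\varphi(z_j-\bar z_j).$$

* If $|z_j-\bar z_j|>\xi$ for some $j\in J$, make a call at one such $e_j$ (vertex step).
* Otherwise, set $x\leftarrow(1-\tau)x+\tau z$, make a call at $z$, and set $u\leftarrow z$ (primal step).

The phase stops when $K$ is empty or after $2m$ primal steps. Both $x$ and $u$ lie in $V$ at the start of each iteration.

**Lemma 8.** *The phase reduces the gap to at most $3E/4$. Apart from its initial vertex calls, it makes $O(1+\Phi/\xi^2+\sqrt{\kappa\Phi/E})$ calls.*

*Proof.* The minimal values of $\psi$ are nondecreasing and lie in $[0,2\Phi]$. Let $z$ minimize $\psi$ over $K$, and let $z'$ be a later iterate. Then $z'\in K$, so the optimality condition gives

$$\psi(z')\ge\psi(z)+\sum_{j\in J}D_\varphi(z'_j-\bar z_j,\ z_j-\bar z_j),\tag{13}$$

where $D_\varphi\ge0$ is the Bregman distance of $\varphi$.

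Suppose a vertex step is made at $z$ with index $j$. Let $z'$ be the next iterate and $t=z_j'-\bar z_j$. The $j$th term of (13) is at least $\varphi(t)-\xi|t|+\xi^2/2$, and the step adds $\varphi(t)$ to $\psi(z')$. So the minimal value rises by at least

$$2\varphi(t)-\xi|t|+\xi^2/2\ge\xi^2/4 .$$

Hence there are at most $8\Phi/\xi^2+1$ vertex steps.

In a primal step, both $z_j$ and $u_j$ are within $\xi$ of $\bar z_j$ for all $j\in J$. By (13), $\frac12\|(z-u)_J\|^2$ is at most the rise of the minimal value since the previous primal step. For the first primal step it is at most $\psi(z)$. So these quantities add up to at most $2\Phi$.

Since $x\in V$, the new point satisfies $\mathrm{dist}(x^+,V)=\tau\,\mathrm{dist}(z,V)$, with $V$ taken before the call at $z$. By (11) and convexity of $h+B$,

$$F(x^+)\le(1-\tau)F(x)+\tau\ell+\frac\kappa2\tau^2\|(z-u)_J\|^2 .$$

After $2m$ primal steps, $F(x)-\ell\le\exp(-2)E/2+2\kappa\tau^2\Phi\le E/4$. $\square$

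### 4.2 Thresholds and Number of Calls

Start as in Section 2.4, run $O(\Lambda)$ phases with $E=\kappa,\ \frac34\kappa,\ (\frac34)^2\kappa,\dots$, and put $k=\kappa^{1/4}\sqrt\Lambda$.

*Phases with $E>k$.* Take $\xi=(E/\kappa)^{1/3}$ and make no initial vertex calls. Since $\|z-\bar z\|_1\le2$, condition (12) holds with $\Phi=2\xi$. The phase costs $O((\kappa/E)^{1/3})$ calls. These costs form a geometric series with sum $O((\kappa/k)^{1/3})=O(k)$.

*Phases with $E\le k$.* Take $\xi=1/k$, and begin with a call at every $e_j$ such that $j\in J$ and $\bar z_j>\xi$. For $j\in J_0$ and $t=z_j-\bar z_j$, inequality (4) gives

$$\omega(z_j/\bar z_j)\ge\frac{t^2}{2\xi(\xi+|t|)}\ge\frac{\varphi(t)}{4\xi^2}.$$

Since $D(z,\bar z)\le E/2$ on $K$, condition (12) holds with $\Phi=2\xi^2E$. By Lemma 8 the phase costs $O(1+E+\sqrt\kappa/k)$ calls besides the initial vertex calls. The total over these phases is $O(k+\Lambda+\Lambda\sqrt\kappa/k)$.

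It remains to count the initial vertex calls. At most $2k$ indices have $x_j^*>\xi/2$, and each is called at most once in the whole run. Any other index with $\bar z_j>\xi$ contributes at least $\omega(1/2)>1/6$ to $D(x^*,\bar z)$. By (5), $D(x^*,\bar z)\le F^*-\delta\le E$. So a phase has at most $6E$ such indices, and all phases together have $O(k)$.

**Theorem 9.** *For every $\gamma$-smooth convex quadratic $f$, $\kappa\ge1$ and $0<\alpha\le1/2$, a centered point can be found deterministically with*

$$O\big(\kappa^{1/4}\sqrt{\ln(\kappa/\alpha)}+\ln(\kappa/\alpha)\big)$$

*calls, all made in the simplex. The second term can be dropped when $\ln(\kappa/\alpha)\le\sqrt\kappa$.*

### 4.3 A Matching Lower Bound after One Factorization

For (3) we have $\kappa=1/\mu$, the normalized objective is $\frac\kappa2\|P_Ax\|^2$, and a call amounts to one product with $P_A$. We hide a chain of directions from the method, as Nemirovski [10] did for linear equations. Two further properties are needed. The rows of $A$ must be orthonormal, so that factorization gains nothing. The hidden directions must also be spread over many coordinates, so that the barrier is nearly quadratic along them.

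Assume that $\Lambda\le\sqrt\kappa$ and that $\kappa$ is large. Put

$$N=\Big\lfloor\frac{\kappa^{1/4}\sqrt\Lambda}{50}\Big\rfloor,\qquad p=6N,\qquad n=2p,\qquad b=\frac2{\sqrt\kappa},\qquad a=\frac1p-b .$$

Then $pb\le1/4$, so $a\ge3/(4p)\ge3b$.

Split the coordinates into two blocks of size $p$, with indicator vectors $e'$ and $e''$. Let $v_1,\dots,v_{2N}$ be supported on the first block and $w_1,\dots,w_{2N}$ on the second. These vectors are orthonormal and orthogonal to $e'$ and $e''$; they will be chosen below. Define

$$g_0=\tfrac12(w_1-v_1),\qquad g_i=\tfrac12(v_i+w_i-v_{i+1}+w_{i+1}),\quad1\le i<2N .$$

The $g_i$ are mutually orthogonal, and they have unit length for $i\ge1$.

**A point near the path.** Define $\zeta>0$ by

$$\cosh\zeta=1+\frac{5b^2}{2(a^2-b^2)} .$$

Since $a^2-b^2\ge1/(2p^2)$, we have $\zeta\le4pb$. Also $\tanh^2(\zeta/2)=5b^2/(4a^2+b^2)\ge b^2/a^2$. For a scale $Y>0$, set $y_i=Y\sinh((2N-i)\zeta)$ for $0\le i\le2N$. For $1\le i\le2N$, set

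$$\begin{aligned}c_i&=\tfrac a2(y_{i-1}-y_i)=aY\sinh(\zeta/2)\cosh((2N-i+\tfrac12)\zeta),\\ c_i'&=-\tfrac b2(y_{i-1}+y_i)=-bY\cosh(\zeta/2)\sinh((2N-i+\tfrac12)\zeta).\end{aligned}$$

Choose $Y$ so that $c_1=\eta:=\sqrt\alpha/(2N^{1/4})$. Then

$$|c_i'|\le c_i,\qquad\eta\exp(-2N\zeta)\le c_i\le\eta .\tag{14}$$

Let $d=\sum_i(c_iv_i+c_i'w_i)$, so that $\|d\|^2\le4N\eta^2\le p/4$. With $\bar X=\mathrm{diag}(ae'+be'')$, put

$$\hat x=\bar X(e+d),\qquad s=\bar X^{-1}(e-d)=\frac{e'}a+\frac{e''}b+\sum_{i=0}^{2N-1}y_ig_i .$$

We have $e^T\hat x=1$ and $\hat x_js_j=1-d_j^2$. For $1\le i<2N$, the identity $y_{i-1}+y_{i+1}=2y_i\cosh\zeta$ gives

$$g_i^T\hat x=\frac{a^2}4(y_{i-1}-2y_i+y_{i+1})-\frac{b^2}4(y_{i-1}+2y_i+y_{i+1})=\frac{b^2y_i}4=\frac{y_i}\kappa .\tag{15}$$

**The matrix.** For a scalar $\lambda$, the vector $z=e'/a+e''/b+y_0g_0-\lambda e$ is orthogonal to $g_1,\dots,g_{2N-1}$. By (15),

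$$\|z\|^2-\kappa z^T\hat x=\|s-\lambda e\|^2-\kappa(2p-\|d\|^2-\lambda).$$

At $\lambda=1/a$ this is at most $\frac5{16}\kappa p-\frac5{12}\kappa p<0$. At $\lambda=1/b\ge4p$ it is positive. Fix a root $\lambda\in(1/a,1/b)$. The equation does not depend on the choice of the $v_i$ and $w_i$.

Let $A$ have the orthonormal rows $z/\|z\|,\ g_1,\dots,g_{2N-1}$. Then

$$\kappa P_A\hat x=z+\sum_{i\ge1}y_ig_i=s-\lambda e .$$

Consequently $\hat x$ is positive and centered whenever

$$\sum_jd_j^4\le\alpha^2 .\tag{16}$$

Since $z^Te'<0<z^Te''$, a positive combination of $e'$ and $e''$ solves $Ax=0$. So the linear program is feasible.

**The oracle.** Suppose a deterministic method makes fewer than $N$ calls. Repeating calls if necessary, regard its output as call number $N$. On receiving call $x^t$, draw $v_t$ uniformly from the unit vectors of the first block that are orthogonal to $e'$, to the earlier $v_i$, and to $x^1,\dots,x^t$. Draw $w_t$ in the same way in the second block. For $t>N$, continue to draw, using all $N$ calls.

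Then $g_i^Tx^t=0$ for $i\ge t$. So $P_Ax^t$ depends only on vectors already drawn, and the answers agree with the final $A$.

Each draw is from a subspace of dimension at least $3N$. Given the past, each coordinate of the new vector is therefore symmetric, with second moment at most $1/(3N)$ and fourth moment at most $3/(3N)^2$. Put $\nu=\eta^2/(3N)$. By (14), the $i$th summand of $d_j$ raises the second moment of the partial sum by at most $\nu$, and its fourth moment by at most $6(i-1)\nu^2+3\nu^2$. Hence

$$\mathbb E\sum_jd_j^4\le12N\cdot3(2N\nu)^2=16N\eta^4=\alpha^2 .$$

Fix an outcome that satisfies (16).

**The output is not centered.** Suppose that $x^N$ is centered. By Lemma 1 and (5), both $x=x^N$ and $x=\hat x$ satisfy $D(x,x^*)\le\alpha^2\le1/4$. This forces $2/5\le x_j/x_j^*\le2$ for all $j$. Since $\hat x_j\le2a$, we get $x_j^*\le5a$. Now (4) gives $\|x-x^*\|\le10a\alpha$ for both points.

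On the other hand, $v_i^Tx^N=0$ and $v_i^T\hat x=ac_i$ for $i\ge N$. By (14),

$$20a\alpha\ge\|x^N-\hat x\|\ge a\sqrt N\,\eta\exp(-2N\zeta).$$

For large $\kappa$ we have $N\ge\kappa^{1/4}/100$, and so

$$\frac\Lambda{16}-5\le\ln\frac{N^{1/4}}{40\sqrt\alpha}\le2N\zeta\le\frac{96N^2}{\sqrt\kappa}\le\frac\Lambda{26}.$$

This is false once $\kappa$ exceeds an absolute constant. We conclude:

**Theorem 10.** *Let $\kappa=1/\mu$ exceed an absolute constant, let $0<\alpha\le1/2$, and suppose $\ln(\kappa/\alpha)\le\sqrt\kappa$. Put*

$$N=\Big\lfloor\tfrac1{50}\,\kappa^{1/4}\sqrt{\ln(\kappa/\alpha)}\Big\rfloor .$$

*Consider a deterministic method that accesses $A$ only through products with $P_A$ and finds a centered point of every problem (3) in dimension $n=12N$. It needs at least $N$ products on some $A$ with orthonormal rows for which $Ax=0$, $x\in\Delta$ is feasible.*

For fixed $\alpha$ and $\mu\to0$, reaching the central path of (3) thus takes $\Theta(\mu^{-1/4}\sqrt{\ln(1/\mu)})$ products in the worst case over all dimensions. By Theorems 4 and 6, general convex objectives with the same smoothness cost a further factor of order $\sqrt{\ln(1/\mu)}$.

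## References

[1] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986) 499–523.

[2] S. Bubeck and Y. T. Lee, Black-box optimization with a politician, *ICML*, 2016.

[3] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687, 2026.

[4] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider, Contextual recommendations and low-regret cutting-plane algorithms, *NeurIPS*, 2021.

[5] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015) 1–14.

[6] H. Hadwiger, Das Wills'sche Funktional, *Monatsh. Math.* 79 (1975) 213–221.

[7] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Programming* 149 (2015) 1–45.

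[8] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.

[9] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007) 307–358.

[10] A. Nemirovski, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992) 153–175.

[11] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] Yu. Nesterov, Gradient methods for minimizing composite functions, *Math. Programming* 140 (2013) 125–161.

[13] Y. Ouyang, An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball, arXiv:2609.10314, 2026.

[14] A. Vladu, Interior point methods with a gradient oracle, arXiv:2304.04550, 2023.

[15] Y. Ye, On first-order potential reduction algorithms for linear programming, Teaching Note, Stanford University, 2015; updated 2016.

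[16] Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288, 2026.
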